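# CYCLIC GAMES WITH REAL TRANSITION PROBABILITIES BOUNDED FROM BELOW: CANONICAL FORM IN A QUASI-POLYNOMIAL NUMBER OF OPERATIONS

Claude

*Autonomous unpublished manuscript*

A deterministic algorithm is given that reduces a cyclic game with $n$ positions, $k$ of them chance positions, exactly to canonical form. The payoffs are arbitrary real numbers, and the non-zero transition probabilities are arbitrary real numbers not less than $\gamma$. The number of arithmetic operations is $(n\log(2/\gamma))^{O(\log(k+2))}$. The same bound holds for discounted games, uniformly in the discount factor.

## 1. Introduction.

Gurvich, Karzanov and Khachiyan /1/ proved that a potential transformation brings every cyclic game to a canonical form, in which the prices and optimal moves can be read off locally. They also stated this theorem for games with chance positions, and remarked that their algorithm does not carry over to such games. We give an algorithm for this three-colour version, with real data.

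A *network* $N$ is a digraph $(V,E)$ with $n\geqslant2$ positions and $m\leqslant n^2$ edges, together with payoffs $c:E\to\mathbb R$. Loops are allowed, multiple edges are not, and every position has an outgoing edge. The positions are divided into the set $A$ of White, who maximizes, the set $B$ of Black, who minimizes, and the set $C$ of chance positions. The edges leaving $v\in C$ carry probabilities $\pi(vu)>0$ with sum 1. Taking $u$ over the successors of $v$, put

$$\operatorname{ext}(c,v)=\begin{cases}\max_u c(vu),&v\in A,\\ \min_u c(vu),&v\in B,\\ \sum_u\pi(vu)c(vu),&v\in C.\end{cases}$$

A potential $x:V\to\mathbb R$ transforms the payoffs into $c_x(vu)=c(vu)+x(u)-x(v)$. The transformed network $N_x$ is *canonical*, with *prices* $p(v)$, if

a) $\operatorname{ext}(c_x,v)=p(v)$ for all $v$;

b) $p(u)=p(v)$ whenever $v\in A\cup B$ and $c_x(vu)=p(v)$, and $p(v)=\sum_u\pi(vu)p(u)$ for $v\in C$;

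c) $p(u)\leqslant p(v)$ on the edges $vu$ leaving $A$;

d) $p(u)\geqslant p(v)$ on the edges $vu$ leaving $B$.

For a discount factor $\beta\in[0,1)$ put $c_x^\beta(vu)=c(vu)+\beta x(u)-x(v)$. The vector $x^*$ of *discounted values* is the unique solution of the equations $\operatorname{ext}(c_x^\beta,v)=0$, $v\in V$.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an elementary step on discrete data. Logarithms are binary, and $\|\cdot\|$ is the maximum norm.

**Theorem.** Let $N$ be a network with real payoffs and real probabilities, and let $0<\gamma\leqslant1$. Suppose that $j$ chance positions have an outgoing edge of probability less than $\gamma$, and that there are $k$ other chance positions. Each of the following can be computed exactly by a deterministic algorithm in

$$\bigl(n\log(2/\gamma)\bigr)^{O(2^j\log(k+2))}\tag{1}$$

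operations, the constant in the exponent being absolute:

1) prices and a potential satisfying a)-d);

2) the discounted values, for any given $\beta\in[0,1)$.

If $j=0$ and the data are rational, all intermediate numbers have length polynomial in the input length and $\log(2/\gamma)$.

**Corollary.** If all the probabilities are at least $2^{-n^\kappa}$, where $\kappa$ is fixed, then the prices and uniformly optimal stationary strategies can be found in $n^{O(\log(k+2))}\leqslant n^{O(\log n)}$ operations.

Indeed, let White use only edges with $c_x(vu)=p(v)$. By b) and d) the expected price of the current position never falls. By a) the expected transformed payoff of each move is then at least the initial price, and the potential cancels in the time average. The same argument applies to Black.

For rational data much is known. Pseudo-polynomial algorithms for a fixed number of chance positions were given in /2/. Preprints of OpenAI give algorithms quasi-polynomial /3, 4/ and polynomial /5/ in the binary length of the input. The last of these is strongly polynomial when $C=\varnothing$; explicit exponents are in /6/. When there are chance positions, these bounds depend on the number of digits in the data.

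The bounds that do not depend on the digits are much weaker. Randomized strategy iteration takes $\exp O(\sqrt{n\log n})$ expected operations (see /7/). Strategy iteration is strongly polynomial for a fixed discount factor /8/, but that bound grows without limit as $\beta\to1$. The closest result is that of Lu, Xiao and Fang /9/, who solve networks with real data in $n^{O(2^{|C|})}$ operations. Their bound is the case $\gamma=1$ of (1), once chance positions with a single edge are given to White. Under the assumption of the corollary, the theorem replaces their exponent $2^{|C|}$ by $\log(|C|+2)$.

Three comments are in order.

1\. The improvement concerns the number of arithmetic operations. We do not lower the exponent for networks without chance positions, or the bit complexity of /5/. When many positions have extremely small probabilities, (1) gives nothing new.

2\. Bounding the probabilities from below does not bound the precision needed. Let $v_0,v_1$ have only loops, with payoffs 0 and 1. Let chance positions $u_1,u_2$ lead to $v_1$ with probabilities $1/2+\tau$ and $1/2$, and otherwise to $v_0$, where $0<\tau\leqslant1/4$. Let a White position $v$ lead to $u_1$ and $u_2$. Put $c(vu_2)=1$, and let the remaining payoffs be zero. Conditions b) and c) force $c_x(vu_1)>c_x(vu_2)$, which by a) means $\tau(x(v_1)-x(v_0)-1)>1$. Hence $c_x(u_2v_1)-c_x(u_2v_0)>1/\tau$ in every canonical form. Thus the estimate $\|c_x\|\leqslant2n\|c\|/\gamma$, stated without proof in /1/ for three colours, is incorrect. No estimate in terms of $n$, $\gamma$ and $\|c\|$ is possible, so the theorem contains none.

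3\. Steps 1-4 in Section 2, with two systems of masses, two monotone passes and a single call with unchanged masses, are modelled on the recursion of /3, 4/. Its antecedent for parity games is /10/. No novelty is claimed for these steps. Such a recursion descends through as many scales as the data have digits. The new point is that it can be cut off after polynomially many scales. What remains is a question about closed sets in a smaller network, which is invariant under potential transformations and can be posed afresh at its own scale. Projecting the payoffs in order to discard a constraint follows Tardos /11/. Parametric search is due to Megiddo /12/, and its use on the $j$ exceptional positions is taken from /9/.

## 2. An auxiliary algorithm.

In this section all probabilities are at least $\gamma$. Decreasing $\gamma$ by a factor less than two, we assume that it is a power of two. Define $K$ and $h$ by

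$$K=(2/\gamma)^n,\qquad 2^h=K^{m+2}.$$

The numbers $n,m,K,h$ refer to the initial network and stay fixed during the recursion.

A procedure is *linear* in the payoffs and in some other real parameters if, once the outcomes of its comparisons are fixed, it uses them only by computing and comparing linear forms in them. We need one external result.

**Proposition** (/9/, Lemma 5, based on /5/). Given a network with real payoffs and no chance positions, and $H>0$, one can find in $n^{O(1)}$ operations a vector $x$ such that

$$x(v)=\operatorname{median}\{-H,\ H,\ x(v)+\operatorname{ext}(c_x,v)\},\qquad v\in V.\tag{2}$$

The procedure is linear in $(c,H)$, and its forms have rational coefficients of length $n^{O(1)}$.

We now also allow *positive* and *negative sinks*. These positions have no outgoing edges, and by convention $\operatorname{ext}$ equals $+\infty$ or $-\infty$ at them. At every position we have the monotonicity property

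$$x(u)-x(v)\leqslant x'(u)-x'(v)\ \ \forall u\quad\Longrightarrow\quad\operatorname{ext}(c_x,v)\leqslant\operatorname{ext}(c_{x'},v).\tag{3}$$

The *defects* of a network are the numbers $c(e)$ for the edges leaving $A\cup B$, and the numbers $\operatorname{ext}(c,v)$ for $v\in C$. The length of this list, which is at most $m$, is the *size* of the network.

A *White witness of height* $D>0$ is a function $a:V\to[0,D]$ such that $\operatorname{ext}(c_a,v)>0$ on its support $\{v:a(v)>0\}$. A *Black witness* is a function $b:V\to[0,D]$ such that $\operatorname{ext}(c_{-b},v)<0$ on its support. The *peak* of a witness is the set where it is at least $31D/32$.

A *White dominion* is a non-empty set $R$ with two properties:

- every edge leaving a Black or chance position of $R$ ends in $R$;
- for some $a:R\to\mathbb R$, called a *certificate*, $\operatorname{ext}_R(c_a,v)>0$ for all $v\in R$.

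Here $\operatorname{ext}_R$ uses only the edges inside $R$, and an empty maximum is $-\infty$. Black dominions are defined by exchanging the colours and the signs. Potential transformations do not change the dominions.

Let $U$ be the set of chance positions of the initial network. *Masses* are a pair $\mu=(\mu^+,\mu^-)$ of positive functions on $U$, extended by zero to the other positions. A White dominion or witness is *light* if it, or its support, has total $\mu^+$-mass at most 1. For Black we use $\mu^-$. The *rank* of $\mu$ is the least integer $\ell\geqslant0$ such that $(8/7)^\ell\mu^+(v)\mu^-(v)>1$ for all $v\in U$.

The auxiliary algorithm consists of two mutually recursive procedures. Each returns a sign $\pm1$ at every position; we take the sign of zero to be $+$. Their specifications are as follows.

- LABEL$(N,D,\mu)$ returns $+$ on the peak of every light White witness of height $D$, and $-$ on the peak of every light Black witness of height $D$.
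- SEPARATE$(N,\mu)$ returns $+$ on every light White dominion, and $-$ on every light Black dominion.

**The procedure LABEL.** Suppose first that $\mu$ has rank zero. Make each $v\in U$ a negative sink if $\mu^+(v)>1$, and a positive sink otherwise. Replace every sink by a White position with a single loop, of payoff $D$ or $-D$ according to its sign. Solve (2) with $H=D/2$ and return $\operatorname{sign}x$.

If the rank is positive, return STAGE$(0,0)$. The routine STAGE$(i,z)$ takes an index $0\leqslant i\leqslant h$ and a potential $z$. Write $w=w_i=2^{-i}D/32$ and $\eta=w/64$. To *probe $x$ with masses $\nu$* means to call LABEL$(N_x,w/2,\nu)$. For $i<h$ the routine has four steps.

Step 1. Put $x=z$. Probe $x$ with masses $(\frac87\mu^+,\mu^-)$, and increase by $\eta$ each $x(v)<z(v)+4w$ that receives $+$. Repeat until a probe changes nothing.

Step 2. Continuing from this $x$, probe with masses $(\mu^+,\frac87\mu^-)$, and decrease by $\eta$ each $x(v)>z(v)-4w$ that receives $-$. Repeat until a probe changes nothing. Call the result $\bar z$.

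Step 3. Put $q=\bar z+2w\cdot\mathrm{STAGE}(i+1,\bar z)$.

Step 4. Put $x=z$ again, and do the following 256 times. Probe $x$ with the masses

$$(\nu^+(v),\nu^-(v))=\begin{cases}(4\mu^+(v),\ \mu^-(v)/2),&x(v)\geqslant q(v),\\ (\mu^+(v)/2,\ 4\mu^-(v)),&x(v)<q(v),\end{cases}$$

and add to $x$ the returned sign vector multiplied by $\eta/2$. At the end return $\operatorname{sign}(x-z)$.

For $i=h$ the routine acts differently. It chooses $s\in\{w,Kw,\ldots,K^mw\}$ such that no defect of $N_z$ has absolute value in $(s,Ks]$. Such an $s$ exists because there are at most $m$ defects. From $N_z$ it forms a network $N'$ as follows.

- Positions with $\operatorname{ext}(c_z,v)>s$ become positive sinks.
- Positions with $\operatorname{ext}(c_z,v)<-s$ become negative sinks.
- The other White and Black positions keep only the edges with $|c_z(vu)|\leqslant s$. These include their extremal edges.
- The other chance positions keep all their edges.

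It then returns SEPARATE$(N',\mu)$.

**The procedure SEPARATE.** By solving the normal equations, find a potential $y$ that minimizes the sum of the squares of the defects of $N_y$. Let $\rho$ be the largest absolute value of these defects, or zero if there are none. If $\rho>0$, return LABEL$(N_y,32K\rho,\mu)$.

If $\rho=0$, build a set $P$, starting from the positive sinks. As long as possible, add a White or chance position with an edge into $P$, or a Black position with all its edges into $P$. Return $+$ on $P$ and $-$ elsewhere.

The choice of the height in SEPARATE rests on the following fact.

**Lemma 1.** If all the defects have absolute value at most $\rho>0$, then every White dominion has a certificate with values in $[-K\rho,0]$.

*Proof.* Choose $\xi\in(0,\rho]$ so small that the system

$$a(v)\leqslant0,\qquad\operatorname{ext}_R(c_a,v)\geqslant\xi,\qquad v\in R,$$

is consistent. Its solution set is closed and bounded above, and by (3) it is closed under componentwise maxima. Let $a$ be its greatest element. If $a(v)<0$, then $\operatorname{ext}_R(c_a,v)=\xi$, since otherwise $a(v)$ could be increased.

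Call an edge $vu$ inside $R$ *active* if $v\in C$ or $c_a(vu)=\xi$. Let $v_0$ minimize $a$. If $a$ were negative on the whole set reachable from $v_0$ by active edges, a small common increase on that set would preserve all the inequalities. Hence there is an active path of at most $n-1$ edges from $v_0$ to a position where $a=0$, with $a<0$ at all its earlier positions.

Put $f=a-a(v_0)\geqslant0$, and let $vu$ be an edge of this path. If $v\in A\cup B$, then $f(u)=f(v)+\xi-c(vu)$. If $v\in C$, the mean of $f$ over the successors of $v$ is $f(v)+\xi-\operatorname{ext}(c,v)$. In both cases $f(u)\leqslant(f(v)+2\rho)/\gamma$. Therefore $-a(v_0)\leqslant2\rho(2/\gamma)^{n-1}\leqslant K\rho$. The lemma is proved.

**Lemma 2.** With masses of rank $\ell$, both procedures stop after $(n\log(2/\gamma))^{O(\ell+1)}$ operations and meet their specifications. They are linear in $(c,D)$.

*Proof.* Linearity is clear from the description, since the matrix of the normal equations does not involve the payoffs.

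*1. The number of operations.* Steps 1, 2 and 4 make at most $256n+1$, $512n+1$ and 256 probes. Each probe multiplies every product $\mu^+(v)\mu^-(v)$ by at least $8/7$. Thus a call of LABEL of positive rank makes $O(nh)$ calls of lower rank, and one call of SEPARATE with the same masses.

Suppose that this call of LABEL was itself made by SEPARATE, so that $D=32K\rho$. Then at its last stage

$$s\leqslant K^m2^{-h}D/32=\rho/K<\rho/n.$$

By the choice of $y$, every further potential transformation leaves a defect of absolute value at least $\rho/\sqrt m\geqslant\rho/n$. That defect disappears in $N'$: either its edge is deleted or its position becomes a sink. So $N'$ has smaller size.

Consequently a chain of calls with the same masses contains at most $m+1$ calls of LABEL, and makes $O(mnh)$ calls of lower rank. All other work is polynomial in $n$ and $h$. Since $h=O(mn\log(2/\gamma))$, the bound follows.

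The recursion is therefore finite. In proving the specifications we may assume them for all subordinate calls.

*2. Rank zero.* A position of $U$ that is made a negative sink is in the support of no light White witness. One that is made a positive sink has $\mu^-(v)>1$, so it is in the support of no light Black witness. Hence light witnesses remain witnesses in the modified network.

Let $a$ be a light White witness, and let $v$ maximize $a-x$. Suppose that $a(v)-x(v)>D/2$. Then $a(v)>0$ and $x(v)<D/2$, and (3) and (2) give

$$0<\operatorname{ext}(c_a,v)\leqslant\operatorname{ext}(c_x,v)\leqslant0,$$

which is impossible. So $x\geqslant a-D/2$, and $x>0$ on the peak. The argument for Black is symmetric.

*3. The probes.* Let the rank be positive. For a light White witness $a$ with non-empty peak, define

$$t(x)=\max_v(a(v)-x(v)),\qquad\delta_x(v)=t(x)-a(v)+x(v)\geqslant0.$$

For a light Black witness $b$ with non-empty peak, define $t'$ and $\delta'_x$ in the same way, with $b+x$ in place of $a-x$. The assertions about $a$ below do not require that $b$ exist, and conversely.

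Stage $i$ moves a coordinate at most $4w_i$ away from $z$. Hence every probed point and every argument of STAGE has norm at most $8w_0=D/4$. At such a point $t(x)\geqslant23D/32$, whereas $a-x\leqslant D/4$ outside the support of $a$. Therefore

$$\delta_x(v)\leqslant D/4\quad\Longrightarrow\quad a(v)>0.\tag{4}$$

By (3) and (4), the function $\max\{0,\,w/2-\delta_x\}$ is a White witness of height $w/2$ in $N_x$. Its support is $W(x)=\{v:\delta_x(v)<w/2\}$, which lies in the support of $a$. Its peak is $\{v:\delta_x(v)\leqslant\eta\}$. So a probe of $x$ with masses $\nu$ satisfies

$$\nu^+(W(x))\leqslant1\quad\Longrightarrow\quad\text{every }v\text{ with }\delta_x(v)\leqslant\eta\text{ receives }+.\tag{5}$$

The same holds for Black, with $\delta'$, the corresponding set $W'$, the masses $\nu^-$ and the sign $-$.

We prove the following by downward induction on $i$:

$$\mathrm{STAGE}(i,z)\text{ returns }+\text{ where }\delta_z\leqslant w_i,\text{ and }-\text{ where }\delta'_z\leqslant w_i.\tag{6}$$

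For $i=0$ this implies the specification of LABEL, because $\delta_0\leqslant D/32$ on the peak.

*4. The last stage.* We have $c_a(vu)=c_z(vu)+\delta_z(v)-\delta_z(u)$ and $Ks\leqslant D/4$. Let $\delta_z(v)\leqslant Ks$. By (4),

$$0<\operatorname{ext}(c_a,v)\leqslant\operatorname{ext}(c_z,v)+Ks.$$

When $\operatorname{ext}(c_z,v)$ is finite it is one of the defects. The choice of $s$ therefore gives $\operatorname{ext}(c_z,v)\geqslant-s$, so $v$ is not a negative sink of $N'$. If it is not a positive sink either, mark some of its edges as follows.

- If $v\in A$, mark one edge with $c_a(vu)>0$. It satisfies $-Ks<c_z(vu)\leqslant s$, so it belongs to $N'$ by the choice of $s$. Moreover $\delta_z(u)<\delta_z(v)+s$.
- If $v\in B$, mark all its edges in $N'$. On each of them $c_a(vu)>0$, so $\delta_z(u)<\delta_z(v)+s$.
- If $v\in C$, mark all its edges. Here $\sum_u\pi(vu)\delta_z(u)<\delta_z(v)+s$.

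Every marked edge thus satisfies $\delta_z(u)\leqslant(\delta_z(v)+s)/\gamma$.

Let $R$ be the set reachable by marked edges from $\{v:\delta_z(v)\leqslant w_h\}$. Each position of $R$ is reached in fewer than $n$ steps, and $w_h\leqslant s$. Hence $\delta_z\leqslant(2/\gamma)^ns=Ks$ on $R$, and the preceding paragraph applies to all of $R$. It shows that $R$ is a White dominion of $N'$, with certificate $a-z$. By (4) it is light, so SEPARATE returns $+$ on it. The argument for Black is symmetric. This proves (6) for $i=h$.

*5. The other stages.* During Step 1 the number $t$ does not increase. The Black form of (5) applies to every probe of this step, so no coordinate with $\delta'_x\leqslant\eta$ is raised, and $t'$ stays constant. At the last probe, either $\mu^+(W(x))>7/8$, or (5) applies. In the second case a position with $\delta_x=0$ receives $+$ and is not moved. It must have $x(v)=z(v)+4w$, so $t(x)\leqslant t(z)-4w$.

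During Step 2, (5) applies to every probe for White. Hence $t$ stays constant and $W(x)$ can only grow. The number $t'$ does not increase, and the argument about the last probe now applies to Black. We conclude that $t(\bar z)\leqslant t(z)$ and

$$\mu^+(W(\bar z))>7/8\quad\text{or}\quad t(\bar z)\leqslant t(z)-4w,\tag{7}$$

and that the corresponding statements hold for Black.

Let $X$ consist of the positions in the support of $a$ with $a(v)-q(v)>t(z)-2w$. In the second case of (7), $X$ is empty. In the first case, the induction hypothesis gives $q=\bar z+2w$ on $W(\bar z)$, so $X$ does not meet $W(\bar z)$. In both cases $\mu^+(X)\leqslant1/8$.

Consider a probe in Step 4 at which $t(x)\geqslant t(z)-3w/2$. Every $v\in W(x)$ has $a(v)-x(v)>t(z)-2w$, so it lies in $X$ if $x(v)\geqslant q(v)$. Therefore

$$\nu^+(W(x))\leqslant4\cdot\tfrac18+\tfrac12=1.$$

By (5), the move that follows reduces $t$ by $\eta/2$. Any other move increases $t$ by at most $\eta/2$. After 256 moves,

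$$t(x)\leqslant\max\{t(z)-2w,\ t(z)-3w/2+\eta/2\}<t(z)-w.$$

If $\delta_z(v)\leqslant w$, it follows that $x(v)\geqslant a(v)-t(x)>z(v)$, as required.

For Black, let $X'$ consist of the positions in the support of $b$ with $b(v)+q(v)>t'(z)-2w$. Again $\mu^-(X')\leqslant1/8$. When $t'(x)\geqslant t'(z)-3w/2$, a position of $W'(x)$ with $x(v)<q(v)$ lies in $X'$. The same calculation then applies, and (6) is proved.

*6. The procedure SEPARATE.* Let $\rho>0$, and let $R$ be a light White dominion. Take its certificate $a$ in $N_y$ from Lemma 1. The function equal to $a+D$ on $R$ and to zero elsewhere is a White witness of height $D=32K\rho$. Both its support and its peak are $R$, so $R$ receives $+$. The argument for Black is symmetric.

Let $\rho=0$. Suppose that a White dominion $R$, with certificate $a$ in $N_y$, is not contained in $P$. Let $v$ maximize $a$ on $R\setminus P$; it is not a sink. Since all the defects vanish, we have $u\in R$ and $a(u)>a(v)$ for some successor $u$ if $v\in A\cup C$, and for every successor if $v\in B$. These successors lie in $P$. Hence $v\in P$, a contradiction.

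A Black dominion contains no positive sink. Its White and chance positions have all their successors in it, and its Black positions have at least one. So none of its positions can be the first of them to enter $P$. The lemma is proved.

From now on both procedures are started with $\mu^\pm=1/k$ on $U$; if $k=0$, there are no masses and the rank is zero. Then every witness and every dominion is light, and the rank is $O(\log(k+2))$. A call takes $(n\log(2/\gamma))^{O(\log(k+2))}$ operations.

We could instead take $U=V$ and $\mu^\pm=1/n$. The networks of rank zero would then consist of loops only. This gives the exponent $O(\log n)$ without using the Proposition.

## 3. Proof of the theorem and the reduction to canonical form.

We use parametric search /12/ in a form that does not require monotone answers.

**Lemma 3.** Let $I$ be $\mathbb R$ or $(0,\infty)$. Suppose that a procedure, linear in the payoffs and in $\lambda\in I$, returns a sign in at most $Q$ operations. Suppose that for some unknown $\lambda_1\leqslant\lambda_2$ in $I$ it returns $+$ for all $\lambda<\lambda_1$ and $-$ for all $\lambda>\lambda_2$. Then a point of $[\lambda_1,\lambda_2]$ can be found in $O(Q^2)$ operations, by a procedure linear in the payoffs.

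*Proof.* Run the procedure with $\lambda$ as an indeterminate. Maintain an open interval $(l,r)$, initially $I$, on which all the comparisons made so far have constant outcomes. If the next comparison has its root inside the interval, run the procedure at that root. Make the root the new $l$ if the answer is $+$, and the new $r$ otherwise.

At the end the answer is constant on $(l,r)$. If it is $+$, then $r\leqslant\lambda_2$. In particular $r$ is a tested point with answer $-$, so $r\geqslant\lambda_1$, and we return $r$. If the answer is $-$, we return $l$ for the same reason. All the roots are linear forms in the payoffs. The lemma is proved.

**Discounted values when $j=0$.** For any $x$, the vector $d=x^*-x$ satisfies

$$d(v)=\operatorname{ext}_u\bigl(c^\beta_x(vu)+\beta d(u)\bigr),\tag{8}$$

where $\operatorname{ext}_u$ is the maximum, minimum or mean over the successors of $v$. For $\tau>0$ put $a=\max\{0,d-\tau\}$. Since $\beta d(u)-\tau<\beta(d(u)-\tau)\leqslant a(u)$, equation (8) gives

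$$a(v)<\operatorname{ext}_u\bigl(c_x^\beta(vu)+a(u)\bigr)\quad\text{whenever }a(v)>0.\tag{9}$$

Define DESCEND$(y,D)$ as follows. Start from $x=y$. Apply LABEL with payoffs $c_x^\beta$ and height $D/4$, and add to $x$ the returned signs multiplied by $D/256$. Do this 256 times and return $x$.

Whenever $\max d>D/4$, inequality (9) with $\tau=\max d-D/4$ provides a White witness of height $D/4$. Its peak is the set where $d\geqslant\max d-D/128$. So the next move reduces $\max d$ by $D/256$. Any move increases $\max d$ by at most $D/256$. The same statements hold for $\max(-d)$. Hence the result satisfies

$$\|x^*-x\|\leqslant\max\{\|x^*-y\|-D,\ D/3\}.\tag{10}$$

The *slack* of an edge $e$ leaving $A\cup B$ is $|c^\beta_{x^*}(e)|$. Every such position has an edge of slack zero, and deleting edges of positive slack does not change $x^*$. The algorithm works in rounds, each of which finds $x^*$ or deletes at least one such edge. Let $\sigma$ be the largest slack in the current network, or zero if $A\cup B$ is empty; the algorithm does not know $\sigma$. Put $\gamma_0=\min\{\gamma,1/n\}$ and $M=(2/\gamma_0)^n$. A round has three steps.

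Step 1. *Find $y$ with $\|x^*-y\|\leqslant2M^2\sigma$.* Let both players choose among their remaining edges with equal probabilities. This gives a Markov chain whose non-zero transition probabilities $\bar\pi(vu)$ are at least $\gamma_0$. The vector $x^*$ satisfies each of the equations

$$y(v)=\sum_u\bar\pi(vu)\bigl(c(vu)+\beta y(u)\bigr)\tag{11}$$

with error at most $\sigma$. If $\beta<1/2$, the solution of (11) is within $2\sigma$ of $x^*$, and we take it as $y$.

Let $\beta\geqslant1/2$. Choose one *base* position in each recurrent class of the chain. For a vector $\theta$ of values at the bases, let $y_\theta$ be its extension that satisfies (11) at all other positions. Let $\theta^*$ be the restriction of $x^*$ to the bases. The expected time to reach a base is at most $n\gamma_0^{-n}\leqslant M$. Therefore

$$\|x^*-y_{\theta^*}\|\leqslant M\sigma,\qquad\|y_\theta-y_{\theta^*}\|\leqslant\|\theta-\theta^*\|.$$

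Consider a recurrent class $Y$ with base $v$. No edge leaves $Y$, so it is itself a network. On $Y$ we have $y_\theta-y_{\theta^*}=(\theta(v)-\theta^*(v))\varphi$, where $\varphi$ is the expected discount accumulated before reaching $v$. Note that $\varphi\geqslant(\beta\gamma_0)^n\geqslant1/M$.

If $\theta(v)<\theta^*(v)-M^2\sigma$, then $d=x^*-y_\theta$ is positive on $Y$. By (8), $Y$ is then a White dominion for the payoffs $c^\beta_{y_\theta}$, with certificate $d$. So SEPARATE, applied to $Y$ with these payoffs, returns $+$ at $v$. Similarly, it returns $-$ if $\theta(v)>\theta^*(v)+M^2\sigma$. Lemma 3 yields a value $\theta(v)$ within $M^2\sigma$ of $\theta^*(v)$. Do this for every class and take $y=y_\theta$.

Step 2. *Estimate $\Delta=\|x^*-y\|$.* If $y$ satisfies the equations defining $x^*$, stop. Otherwise $\Delta>0$, and hence $\sigma>0$.

For $D>0$, consider the procedure that computes $x=\mathrm{DESCEND}(y,D)$ and returns $+$ exactly when $\|x-y\|\geqslant D/2$. If $D\leqslant\Delta$, then (10) gives $\|x-y\|\geqslant2D/3$. If $D>6\Delta$, it gives $\|x-y\|\leqslant\Delta+D/3<D/2$. So Lemma 3 yields $D\in[\Delta,6\Delta]$.

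Step 3. *Delete an edge.* Let $r$ be the least integer with $3^r>48M^2$. Starting from $y$, apply DESCEND successively with the parameters $D,D/3,\ldots,D/3^{r-1}$. By (10), the result $x$ satisfies

$$\|x^*-x\|\leqslant\zeta:=3^{-r}D\leqslant12\cdot3^{-r}M^2\sigma<\sigma/4.$$

For each edge $e$ leaving $A\cup B$, the number $|c_x^\beta(e)|$ differs from the slack by at most $2\zeta$. Delete those edges for which it exceeds $2\zeta$. They all have positive slack, and they include an edge of slack $\sigma$.

There are at most $m$ rounds, and $r=O(n\log(2n/\gamma))$. By Lemmas 2 and 3, this proves part 2 of the theorem for $j=0$. The whole algorithm is linear in the payoffs.

**The exceptional positions.** Let $v$ be a chance position with a probability less than $\gamma$. Replace it by a White position with a single loop of payoff $(1-\beta)\lambda$. By induction on $j$, compute the discounted values $x_\lambda$ of the new network.

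For $\lambda^*=x^*(v)$ we have $x_{\lambda^*}=x^*$ and $\|x_\lambda-x^*\|\leqslant|\lambda-\lambda^*|$. Since $\beta<1$, the number

$$\sum_u\pi(vu)\bigl(c(vu)+\beta x_\lambda(u)\bigr)-\lambda$$

has the sign of $\lambda^*-\lambda$. Lemma 3 therefore finds $\lambda^*$, and one more call finds $x^*$. This preserves linearity and, up to a constant factor, squares the number of operations. Doing it $j$ times gives (1).

**The numbers that occur.** The recursive calls of Section 2 return only signs. Hence every linear form arising in LABEL or SEPARATE is a composition of maps met on a single branch of the recursion. The size never increases along a branch, and between consecutive calls of SEPARATE either the size or the rank falls. So the branch involves $O(m+\ell)$ least-squares maps, $O(m+\ell)$ maps with dyadic coefficients of length $O(h)$, and at most one use of the Proposition. The coefficients of the composition do not involve $\beta$, and for rational probabilities they have polynomial length.

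In a round, these procedures receive payoffs $c^\beta_x$ with $x=y_\theta+D\xi$, where $\xi$ is a rational vector of polynomial length. (For $\beta<1/2$ the solution of (11) takes the place of $y_\theta$.) By Cramer's rule these payoffs are linear forms in $(c,\theta,D)$, whose coefficients are rational functions of $\beta$ of degree $O(n)$. Each value tried for a coordinate of $\theta$ is the root of a form in that coordinate and $c$. Each value tried for $D$ in Step 2 is the root of a form in $(c,\theta,D)$. The next round starts again from the original payoffs.

For $j=0$ it follows that, along each branch of the computation, all numbers are rational functions of $\beta$ of degree $n^{O(1)}$. For rational data their coefficients have polynomial length. Each of the $j$ further searches substitutes the root of one form into another, which multiplies the degrees of the coefficients by at most a constant. In general, therefore, the degrees are at most $2^{O(j)}n^{O(1)}$.

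**The canonical form.** As in /13/, we let the discount factor tend to one. Run the algorithm with $\beta=1-\varepsilon$, where $\varepsilon$ is an indeterminate. Keep rational functions in lowest terms by the subresultant algorithm. Decide each comparison by its outcome for all small $\varepsilon>0$, which is read from the lowest non-zero coefficients.

Any finite part of this run coincides with the ordinary run for all sufficiently small $\varepsilon$. So it stops within the same number of steps, and returns $x^*$ as a rational function of $\varepsilon$, valid for all small $\varepsilon$. By the estimates just obtained, the number of real operations is still bounded by (1). The assertion about lengths also continues to hold.

Since $\|x^*\|\leqslant\|c\|/\varepsilon$, we can compute an expansion $x^*=p/\varepsilon+g+O(\varepsilon)$. On every edge,

$$c^\beta_{x^*}(vu)=\frac{p(u)-p(v)}{\varepsilon}+c_g(vu)-p(u)+O(\varepsilon).\tag{12}$$

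Let $v\in A$. For all small $\varepsilon$ the left side of (12) is non-positive on every edge leaving $v$, and on one of them it vanishes identically. Hence $p(u)\leqslant p(v)$ on all these edges, and $c_g(vu)\leqslant p(v)$ on those with $p(u)=p(v)$. On at least one edge both inequalities are equalities. For $v\in B$ the inequalities are reversed. For $v\in C$ the mean of (12) vanishes, so $\sum_u\pi(vu)p(u)=p(v)$ and $\operatorname{ext}(c_g,v)=p(v)$.

Finally put $x=g+Tp$, where $T$ exceeds $|c_g(vu)-p(v)|/|p(u)-p(v)|$ for every edge with $p(u)\neq p(v)$. The term $Tp$ changes neither the payoffs on edges that preserve the price nor the means at chance positions. On the remaining edges it makes $c_x(vu)<p(v)$ for $v\in A$ and $c_x(vu)>p(v)$ for $v\in B$. Thus $x$ and $p$ satisfy a)-d), and the theorem is proved.

The lower bound on the probabilities was used three times: in Lemma 1, in closing the set $R$ at the last stage, and in estimating the time needed to reach a base. We do not know whether a quasi-polynomial number of operations suffices without it. Nor do we know whether a polynomial number suffices for real probabilities bounded from below.
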